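# The Exact Price of Weight Momentum in Actor-Critic Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-objective actor-critic algorithm MOAC (T. Zhou et al., 2024) averages the weights of its policy gradients with momentum coefficients $\eta_t$. Its Pareto-stationarity guarantee contains a term of order $(1+\sum_{t\le T}\eta_t)/T$ that does not shrink with more samples. We determine how far this term can be improved, for every schedule and every constant step size up to $1/L$. At the step size prescribed for MOAC, the worst-case rate with exact gradients is
$$\Theta\Big(\frac1T\Big(1+\sum_{t\le T}\eta_{t+1}(1-\eta_t)^2\Big)\Big).$$
The last iterate becomes stationary on all instances if and only if the series converges. Two consequences stand out: (a) the known term is tight for schedules bounded away from one, and the last iterate can fail for $\eta_t=1/t$; (b) every constant coefficient in $(0,1)$ can keep *all* iterates away from stationarity, although the coefficients $0$ and $1$ both give the rate $1/T$. The lower bounds need only two objectives and two policy parameters. They carry over to the sampled algorithm, with large enough batches, in a two-state decision process with no critic approximation error.

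## 1 Introduction

**1) Background and Motivation:** In multi-objective reinforcement learning (MORL), one policy $\pi_\theta$ must serve several objectives $J^1(\theta),\dots,J^M(\theta)$. The multiple-gradient descent algorithm (MGDA) of Désidéri (2012) follows the shortest convex combination of their gradients. MOAC computes these weights from sampled policy gradients and moves its current weights a fraction $\eta_t$ toward them. Suppose the objectives are $L$-smooth with values in $[0,\Delta]$. T. Zhou et al. (2024) bound the expected stationarity gap of a uniformly chosen iterate by
$$O\Big(\frac{L\Delta}{T}\Big(1+\sum_{t=1}^T\eta_t\Big)\Big)+\text{sampling and critic errors}.\tag{1}$$
They read the first term as a trade-off: larger coefficients follow MGDA more closely but weaken the guarantee.

There is reason to suspect that this trade-off is an artifact of the proof. With exact gradients, $\eta_t\equiv0$ is gradient ascent on a fixed scalarization and $\eta_t\equiv1$ is MGDA. Both have rate $O(1/T)$, and every other schedule interpolates between their updates. We show that the interpolation nevertheless has a cost, and we compute that cost up to absolute constants.

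**2) Technical Challenges:**

a) The two endpoint methods converge for different reasons. One increases a fixed scalarization and the other increases every objective. Averaged weights have neither property, and a general schedule may switch between the two regimes arbitrarily often.

b) An iterate with a large gap has a common ascent direction, but the objectives are bounded. A hard instance must make the algorithm give back its gains in *all* objectives without ever becoming stationary. For $\eta_t$ near one, this must be done using only a very small lag in the weights.

**3) Main Contributions:**

- We characterize, up to absolute constants, which sequences can be lower bounds on the gaps along a run (Theorems 1 and 2). The schedule need not be monotone or regular.
- We deduce the worst-case rate and a necessary and sufficient condition for last-iterate stationarity. For a constant coefficient in $(0,1)$, we find the order of the error floor and show that the best step size gives the rate $\Theta(T^{-2/3})$ (Corollaries 3 and 4).
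- We extend both bounds to estimated gradients (Theorems 5 and 6). For the schedules $1/t$ and $t^{-1/2}$ used in the MOAC experiments, the lower bound holds already for batches of size logarithmic in $T$.

## 2 Related Work

**1) MGDA-type Methods:** Fliege et al. (2019) proved the $O(1/T)$ rate of deterministic multi-objective gradient descent. Chen (2026) obtained $\widetilde O(1/T)$ for stochastic MGDA with growing batches and no weight averaging. That work also treats momentum on the gradient estimates, which is a different mechanism.

Momentum on the weights was introduced by S. Zhou et al. (2022), who used it to repair a failure of MGDA caused by sampling noise. It reappears in MOAC, in the weighted-Chebyshev method of Hairi et al. (2025), and in the periodic method of Xu et al. (2025). The analyses behind (1) and the nonconvex bound of Xu et al. charge for the total movement of the weights. We know of no earlier matching lower bound, and of no earlier example in which this averaging causes failure with exact gradients.

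**2) Lower Bounds and Counterexamples:** Sampaio (2025) transfers single-objective oracle lower bounds to Pareto stationarity. Such bounds apply to fixed weights too, so they cannot detect the effect of $\eta_t$. Momentum on the parameter can produce cycles with a single objective (Lessard et al., 2016), whereas weight momentum has no effect in that case. We borrow the device of prescribing gradients along a run and then interpolating them, used for example by Cartis et al. (2010).

## 3 The Multi-Objective Actor-Critic Framework

### 3.1 Preliminaries

**1) Problem Class:** We use the two properties of the objectives on which the first term of (1) rests.

**Assumption 1.** Each $J^i:\mathbb R^d\to[0,\Delta]$ has an $L$-Lipschitz gradient.

**2) Performance Metric:** Let $\nabla J(\theta)$ be the matrix with columns $\nabla J^i(\theta)$. Weight vectors $\lambda$ always lie in the probability simplex.

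**Definition 1.** The *gap* at $\theta$ is $\Gamma(\theta)=\min_\lambda\|\nabla J(\theta)\lambda\|^2$. The point $\theta$ is $\epsilon$-Pareto stationary if $\Gamma(\theta)\le\epsilon$.

The symbols $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. None depends on $M$, $d$, the step size or the schedule. For a sequence $(x_k)$ and an index set $I$, we write $x(I)=\sum_{k\in I}x_k$.

### 3.2 The MOAC Update

Fix a step size $\alpha\in(0,1/L]$, a deterministic schedule $\eta_1,\eta_2,\ldots\in[0,1]$, and initial values $\theta_1,\lambda_0$. Given gradient estimates $G_t=[g_t^1,\dots,g_t^M]$, the actor computes
$$\hat\lambda_t\in\arg\min_\lambda\|G_t\lambda\|^2,\qquad \lambda_t=(1-\eta_t)\lambda_{t-1}+\eta_t\hat\lambda_t,\qquad v_t=G_t\lambda_t,\qquad\theta_{t+1}=\theta_t+\alpha v_t.\tag{2}$$
A run is *exact* if $G_t=\nabla J(\theta_t)$ for all $t$.

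In *sampled* MOAC, a critic first fits $V^i(s)\approx\phi(s)^\top w^i$ by mini-batch TD(0) with step size $\beta$. Then $g_t^i$ is the average of $\delta^i\psi$ over $B$ consecutive transitions $(s,a,s')$. In the discounted setting,
$$\delta^i=r^i(s,a)+(\gamma^i\phi(s')-\phi(s))^\top w^i,\qquad\psi=\nabla_\theta\log\pi_{\theta_t}(a\mid s).$$

### 3.3 The Cost of a Schedule

Let $n=\lceil1/(3\alpha L)\rceil$, so that $1/3\le n\alpha L\le1$. Divide time into *windows* $W_k=\{t_k,\dots,kn\}$, where $t_k=(k-1)n+1$. Put $P(s,t)=\prod_{j=s}^t(1-\eta_j)$.

**Definition 2.** The *mobility*, *staleness* and *cost* of window $k$ are, respectively,
$$\mu_k=\min\Big\{1,\sum_{t\in W_k}\eta_t\Big\},\qquad\sigma_k=\frac{2}{n(n+1)}\sum_{\substack{s,t\in W_k\\ s\le t}}P(s,t),\qquad\omega_k=\sigma_k^2\,\mu_{k+1}.$$

All three lie in $[0,1]$. At MOAC's step size $\alpha=1/(3L)$, each window is a single iteration and
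$$\omega_t=\eta_{t+1}(1-\eta_t)^2 .$$

## 4 Matching Bounds on Pareto-Stationary Convergence

Section 4.1 treats exact runs and Section 4.2 treats estimated gradients. The proofs are in the Appendix.

### 4.1 Results for Exact Gradients

**Theorem 1 (Upper bound).** *Under Assumption 1, every exact run satisfies, for every finite interval $I$ of window indices,*
$$\sum_{k\in I}\max_{t\in W_k}\Gamma(\theta_t)\le CL\Delta\,(1+\omega(I)).$$

Up to a constant, these inequalities are the only limits on how large the gaps can be.

**Theorem 2 (Lower bound).** *Fix $L,\Delta,\alpha$, the schedule, and $\lambda_0$. Let $p_1,p_2,\ldots\ge0$ satisfy $p(I)\le1+\omega(I)$ for every finite interval $I$. There are two objectives $J^1,J^2:\mathbb R^2\to[\Delta/4,3\Delta/4]$ with $L$-Lipschitz gradients whose exact run from $\theta_1=0$ satisfies*
$$\Gamma(\theta_t)\ge cL\Delta\,p_k\qquad\text{for all }k\ge1\text{ and all }t\in W_k.$$
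*Along this run $g_t^1\ne g_t^2$, so $\hat\lambda_t$ is unique.*

**Remark 1.** To see the mechanism, take the gradients $(u,\,q(1-m))$ and $(u,\,-qm)$. The gap is $u^2$, and MGDA puts weight $m$ on the first objective. If the averaged weight is $m+\ell$ instead, the sum of the objectives changes at rate
$$2u^2-q^2(2m-1)\ell .$$
Lowering $m$ while it is above $1/2$ creates a lag $\ell>0$, and hence a loss. The instance lowers $m$ when $q$ is large and raises it again when $q$ is almost zero. The accumulated losses cancel the gains $2u^2$.

Let $\mathcal R_T$ be the supremum of $\frac1T\sum_{t\le T}\Gamma(\theta_t)$ over all exact runs under Assumption 1, for the given step size and schedule.

**Corollary 3.** *(a) For $T\ge n$ and $K=\lceil T/n\rceil$,*
$$\mathcal R_T\asymp\frac{\Delta}{\alpha T}\Big(1+\sum_{k\le K}\omega_k\Big).$$
*One instance attains this order for all such $T$. For $T<n$, we have $\mathcal R_T\asymp L\Delta$.*

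*(b) If $\sum_k\omega_k<\infty$, then $\Gamma(\theta_t)\to0$ in every exact run. Otherwise, some instance has $\limsup_t\Gamma(\theta_t)\ge cL\Delta$.*

**Remark 2.** Let $\alpha=1/(3L)$ and $\eta_t\le\bar\eta<1$ for $t\ge2$. Then $\omega_t\ge(1-\bar\eta)^2\eta_{t+1}$ for $t\geq2$. The first term of (1) is therefore tight, up to a factor depending only on $\bar\eta$.

**Corollary 4.** *Let $\eta_t\equiv\eta\in(0,1)$. For $T\ge n$,*
$$\mathcal R_T\asymp\frac{\Delta}{\alpha T}+L\Delta(1-\eta)^2\min\Big\{\frac{\eta}{\alpha L},\Big(\frac{\alpha L}{\eta}\Big)^2\Big\}.$$
*On some instance, every iterate has gap at least $c$ times the second term. Moreover, $\inf_{0<\alpha\le1/L}\mathcal R_T=\Theta(L\Delta\,T^{-2/3})$, with constants depending only on $\eta$.*

### 4.2 Results for Estimated Gradients

Define
$$e_t=\max_i\|g_t^i-\nabla J^i(\theta_t)\|,\qquad\nu_t=\sum_i\lambda_{t-1}^i\|g_t^i-\nabla J^i(\theta_t)\|^2+\eta_te_t^2 .$$

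**Theorem 5.** *Under Assumption 1 with $\alpha=1/(3L)$, every run of (2), with arbitrary estimates, satisfies*
$$\frac1T\sum_{t\le T}\Gamma(\theta_t)\le\frac{CL\Delta}{T}\Big(1+\sum_{t\le T}\eta_{t+1}(1-\eta_t)^2\Big)+\frac CT\sum_{t\le T}\nu_t .$$

**Remark 3.** Suppose each $g_t^i$ has mean-square error at most $\varepsilon^2$ given $(\theta_t,\lambda_{t-1})$. Then
$$\mathbb E\nu_t\le\varepsilon^2+\eta_t\mathbb Ee_t^2\le(1+M\eta_t)\varepsilon^2 .$$
If $e_t^2=O(L\Delta)$, the first inequality gives a bound of the form (1) that is free of $M$. For $\eta_t\equiv1$, the second gives the order obtained by Chen (2026), here for bounded objectives.

For the lower bound we use one fixed decision process $\mathcal M$.

- There are two states. The initial state and all later states are uniform, independently of the past.
- The actions are $a\in\{0,1\}^2$. The rewards are $r^i(s,a)=\rho_sa_i$, with $(\rho_1,\rho_2)=(r_{\max},r_{\max}/2)$.
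- Both discount factors are $1/2$. The critic has one feature, with $(\phi(1),\phi(2))=(1,5/7)$.

Put $\Delta=3r_{\max}/4$. Given $L$-smooth functions $J^1,J^2$ with values in $[\Delta/4,3\Delta/4]$, let $\pi_\theta$ draw $a_1,a_2$ independently, with $\Pr(a_i=1)=J^i(\theta)/\Delta$ in both states. Lemma 10 shows that the expected returns are $J^1,J^2$, that the assumptions of T. Zhou et al. (2024) hold, and that the critic approximation error is zero.

**Theorem 6.** *Run sampled MOAC on $\mathcal M$ with $\beta\le1$ and critic initializations $|w^i|\le5r_{\max}$. The critic's batch size and number of iterations are arbitrary.*

*(a) On the instance of Theorem 2, $\liminf_{B\to\infty}\mathbb E\Gamma(\theta_t)\ge cL\Delta\,p_k$ for all $k$ and $t\in W_k$.*

*(b) Let $\alpha=1/(3L)$. Let $(\eta_t)$ be nonincreasing, with $\sum_t\eta_t=\infty$ and $\eta_t\le1/2250$ for large $t$. There are an instance with $d=1$ and a time $\tau$, depending only on $L$, $\Delta$ and the schedule, such that for all $T$ and all $B\ge C\log(2T)$,*
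$$\frac1T\sum_{t\le T}\mathbb E\Gamma(\theta_t)\ge\frac{cL\Delta}{T}\Big(1+\sum_{\tau<t\le T}\eta_t\Big).$$

**Remark 4.** By (a), a guarantee whose other terms vanish with increasing sampling effort cannot have a first term of smaller order than $\mathcal R_T$. By (b), expected gap $\epsilon$ requires $\Omega(\epsilon^{-1}\log(1/\epsilon))$ iterations for $\eta_t=1/t$, and $\Omega(\epsilon^{-2})$ for $\eta_t=t^{-1/2}$, when $B\ge C\log(2T)$. With the prescribed batch size $B=\Theta(1/\epsilon)$, the latter schedule uses $\Omega(\epsilon^{-3})$ samples.

## 5 Examples

The table evaluates Corollary 3 at $\alpha=1/(3L)$, giving orders in units of $L\Delta$. The first three rows are the schedules tested by T. Zhou et al. (2024).

| $\eta_t$ | First term of (1) | Worst-case rate $\mathcal R_T$ | Is $\Gamma(\theta_t)\to0$ guaranteed? |
|---|---|---|---|
| $t^{-2}$ | $1/T$ | $1/T$ | yes |
| $1/t$ | $(\log T)/T$ | $(\log T)/T$ | no |
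| $t^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ | no |
| constant $\eta\in(0,1)$ | $\eta+1/T$ | $\eta(1-\eta)^2+1/T$ | no |
| $1-t^{-1/2}$ | $1$ | $(\log T)/T$ | no |
| $1-1/t$ | $1$ | $1/T$ | yes |

## 6 Conclusion and Future Work

Weight momentum is harmless when the weights are nearly frozen or nearly up to date. Between these extremes, its worst-case cost is measured by $\sum_k\omega_k$.

The lower bounds concern the update (2), and we have not optimized their constants. They use specially designed policy parameterizations, along which the parameter may be unbounded. They leave open the corresponding rates for restricted classes such as log-linear policies. It would also be useful to obtain an explicit batch size in Theorem 6(a) for general schedules.

# Appendix

Replace $J(\theta)$ by $J(\sqrt{\Delta/L}\,\theta)/\Delta$ and $\alpha$ by $\alpha L$. This preserves (2) and divides $\Gamma$ and $\nu_t$ by $L\Delta$. We therefore assume throughout that
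$$L=\Delta=1,\qquad\alpha\le1,\qquad 1/3\le n\alpha\le1.$$
For $g=\nabla J^i(\theta)$, smoothness gives $1\ge J^i(\theta+g)-J^i(\theta-g)\ge\|g\|^2$. Thus all true gradients have norm at most one.

## A Supporting Lemmas

Put $\Phi_t=\lambda_{t-1}^\top J(\theta_t)\in[0,1]$ and $\bar e_t=e_t+e_{t-1}$. Also put
$$D_t=\max\{0,\langle v_t-g_t^1,v_t\rangle\},$$
which vanishes for MGDA. Part (a) below follows S. Zhou et al. (2022) and T. Zhou et al. (2024). Part (b) with $D_t=0$ is the usual MGDA argument, as in Chen (2026). Part (c) makes that argument available for averaged weights.

**Lemma 7.** *Every run satisfies:*

*(a)* $\frac\alpha2\|\nabla J(\theta_t)\lambda_t\|^2\le\Phi_{t+1}-\Phi_t+\eta_t+\frac\alpha2\nu_t$;

*(b)* $\frac\alpha4\|v_t\|^2\le J^1(\theta_{t+1})-J^1(\theta_t)+\alpha(D_t+e_t^2)$;

*(c) $D_t\le2(1+e_t)^2$, and for $t\ge2$,*
$$D_t\le(1-\eta_t)\big(D_{t-1}+4\alpha\|v_{t-1}\|+6\bar e_t+4\bar e_t^2\big).$$

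*Proof.* (a) Let $b=\nabla J(\theta_t)\lambda_t$. By smoothness and $\alpha\le1$,
$$\Phi_{t+1}-\lambda_t^\top J(\theta_t)\ge\alpha\langle b,v_t\rangle-\tfrac\alpha2\|v_t\|^2=\tfrac\alpha2\big(\|b\|^2-\|b-v_t\|^2\big).$$
Jensen's inequality gives $\|b-v_t\|^2\le\nu_t$. Finally, $\lambda_t^\top J(\theta_t)\ge(1-\eta_t)\Phi_t\ge\Phi_t-\eta_t$.

(b) We have
$$\langle\nabla J^1(\theta_t),v_t\rangle\ge\|v_t\|^2-D_t-e_t\|v_t\|\ge\tfrac34\|v_t\|^2-D_t-e_t^2 .$$
Insert this into the smoothness inequality for $J^1$.

(c) The columns of $G_t$ have norm at most $1+e_t$, which gives the first bound. The function $h(\lambda)=\langle G_t\lambda-g_t^1,G_t\lambda\rangle$ is convex, and optimality of $\hat\lambda_t$ gives $h(\hat\lambda_t)\le0$. Hence $h(\lambda_t)\le(1-\eta_t)h(\lambda_{t-1})$.

Corresponding columns of $G_t$ and $G_{t-1}$ differ by at most $\xi=\alpha\|v_{t-1}\|+\bar e_t$. With $v'=G_t\lambda_{t-1}$,
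$$\begin{aligned}h(\lambda_{t-1})-\langle v_{t-1}-g_{t-1}^1,v_{t-1}\rangle&=\langle v'-g_t^1,\,v'-v_{t-1}\rangle+\langle(v'-v_{t-1})-(g_t^1-g_{t-1}^1),\,v_{t-1}\rangle\\&\le(4+2\bar e_t)\,\xi .\end{aligned}$$
Expand the product and use $\bar e_t\alpha\|v_{t-1}\|\le\bar e_t(1+\bar e_t)$. ∎

Call window $k$ *fresh* if $\sigma_k\le1/2$, and *stale* otherwise. A *phase* of an interval $I$ is a maximal subinterval whose windows all have the same type.

**Lemma 8.** *(a) $1-\mu_k\le P(t_k,kn)\le\sigma_k$. In particular, a fresh window has $\mu_k\ge1/2$.*

*(b) Both $\sum_{t\in W_k}P(t_k,t)$ and $\sum_{s\in W_k}P(s,kn)$ are at most $n\sqrt{2\sigma_k}$.*

*(c) A finite interval $I$ has at most $2+16\omega(I)$ phases. A stale phase $R$ has $\mu(R)\le1+4\omega(R)$. A fresh phase $R$ has $\sum_{k\in R}\sigma_k^2\le1+2\omega(R)$.*

*Proof.* (a) Use $\prod(1-\eta_t)\ge1-\sum\eta_t$, and note that $P(t_k,kn)$ is the smallest term in the average $\sigma_k$.

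(b) The square of the first sum is at most
$$2\sum_{s\le t}P(t_k,s)P(t_k,t)\le2\sum_{s\le t}P(s,t)\le2n^2\sigma_k .$$
The second sum is symmetric.

(c) If $k$ is stale and $k+1$ is fresh, then $\omega_k\ge1/8$. Since phases alternate, the first claim follows. In a stale phase, $\mu_{k+1}\le4\omega_k$. If $k+1$ is fresh, then $\sigma_k^2\le2\omega_k$. Sum these inequalities and bound the one remaining term by $1$. ∎

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4). There is an absolute constant $C_W\ge1$ with this property. Let $Z\subset\mathbb R^2$ be closed, and let $f:Z\to\mathbb R$ and $g:Z\to\mathbb R^2$ satisfy, for all $x,y\in Z$,
$$|f(x)|,\|g(x)\|\le A,\qquad\|g(x)-g(y)\|\le A\|x-y\|,\qquad|f(y)-f(x)-\langle g(x),y-x\rangle|\le A\|x-y\|^2.$$
Then $f$ has a $C^1$ extension to $\mathbb R^2$, bounded by $C_WA$, whose gradient is $C_WA$-Lipschitz and equals $g$ on $Z$.

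Fix $\kappa=1/(32C_W)$ from now on.

**Lemma 9.** *Let $\theta_1,\theta_2,\ldots\in\mathbb R^2$ be distinct and nondecreasing in both coordinates. Let $g_t\in\mathbb R^2$ and $F_t=\sum_{s<t}\langle g_s,\theta_{s+1}-\theta_s\rangle$. Suppose that for all $t$,*
$$\|g_t\|\le4\kappa,\qquad|F_t|\le4\kappa,\qquad\|g_{t+1}-g_t\|\le4\kappa\|\theta_{t+1}-\theta_t\|.$$
*Then some $f:\mathbb R^2\to[1/4,3/4]$ with $1$-Lipschitz gradient has $\nabla f(\theta_t)=g_t$ for all $t$.*

*Proof.* Let $s<t$. By monotonicity,
$$\sum_{s\le j<t}\|\theta_{j+1}-\theta_j\|\le\|\theta_t-\theta_s\|_1\le\sqrt2\,\|\theta_t-\theta_s\|.$$
Hence $\|g_j-g_r\|\le4\sqrt2\,\kappa\|\theta_t-\theta_s\|$ for $j,r\in[s,t]$. For $r\in\{s,t\}$, it follows that
$$|F_t-F_s-\langle g_r,\theta_t-\theta_s\rangle|=\Big|\sum_{s\le j<t}\langle g_j-g_r,\theta_{j+1}-\theta_j\rangle\Big|\le8\kappa\|\theta_t-\theta_s\|^2 .$$
The data $(F_t,g_t)$ and these inequalities extend by continuity to the closure of $\{\theta_t\}$. Apply Whitney's theorem with $A=8\kappa$, so that $C_WA=1/4$, and add $1/2$. ∎

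## B Proofs of Theorems 1 and 5

### B.1 Proof of Theorem 1

Here $e_t=\nu_t=0$. Let $Y_k=\alpha\sum_{t\in W_k}\|v_t\|^2\le1$. Minimality of $\hat\lambda_t$ and smoothness give
$$\|v_t\|\le\|G_t\lambda_{t-1}\|\le(1+\alpha)\|v_{t-1}\|.$$
Let $k\ge2$ and $(k-1)n\le t\le kn$. Then $\|v_t\|^2\le e^4\|v_s\|^2$ for every $s\in W_{k-1}$. Averaging over $s$ and using $n\alpha\ge1/3$ gives
$$\|v_t\|\le13\sqrt{Y_{k-1}} .\tag{3}$$
Since $\Gamma(\theta_t)\le\|v_t\|^2\le1$, the left side of Theorem 1 is at most $1+169\,Y(I)$. By the count of phases in Lemma 8(c), it suffices to prove $Y(R)\le C(1+\omega(R))$ for each phase $R$.

**Stale phases.** For every $k$,
$$\tfrac12Y_k\le\Phi_{t_{k+1}}-\Phi_{t_k}+\tfrac32\mu_k .$$
If $\mu_k<1$, this follows from Lemma 7(a). If $\mu_k=1$, the right side is at least $1/2$. Summing over $R$ gives $Y(R)\le2+3\mu(R)\le5+12\omega(R)$.

**Fresh phases.** Put $X_k=D_{kn}\le2$, $S=\sum_{k\in R}\sigma_k^2$ and $Y=Y(R)$. Let $k$ be any index of $R$ other than the first. By Lemma 7(c) and (3), for $t\in W_k$,
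$$D_t\le P(t_k,t)X_{k-1}+52\alpha\sqrt{Y_{k-1}}\sum_{s=t_k}^tP(s,t).$$
Lemma 8(a,b) and $n\alpha\le1$ then yield
$$X_k\le\tfrac12X_{k-1}+74\sqrt{\sigma_kY_{k-1}},\qquad\alpha\sum_{t\in W_k}D_t\le\sqrt{2\sigma_k}\,X_{k-1}+52\sigma_k\sqrt{Y_{k-1}} .\tag{4}$$
Take $\ell_{4/3}$ norms over $R$ in the first inequality. Hölder's inequality $\|xy\|_{4/3}\le\|x\|_4\|y\|_2$ gives
$$\|X\|_{4/3}\le2+\tfrac12\|X\|_{4/3}+74S^{1/4}Y^{1/2},\qquad\text{so}\qquad\|X\|_{4/3}\le4+148S^{1/4}Y^{1/2}.$$
Now sum the second inequality in (4), and add at most $2$ for the first window:
$$\alpha\sum_{k\in R}\sum_{t\in W_k}D_t\le2+\sqrt2\,S^{1/4}\|X\|_{4/3}+52\sqrt{SY}\le2+6S^{1/4}+262\sqrt{SY}.$$
Lemma 7(b) gives $Y/4\le3+6S^{1/4}+262\sqrt{SY}$. Thus $Y\le C(1+S)$, and $S\le1+2\omega(R)$ by Lemma 8(c). ∎

### B.2 Proof of Theorem 5

Now $\alpha=1/3$, $n=1$, $\mu_t=\eta_t$ and $\sigma_t=1-\eta_t$. By Lemma 8(c), it suffices to prove
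$$\sum_{t\in R}\Gamma(\theta_t)\le C(1+\omega(R)+\nu(R))$$
for each phase $R$ of $\{1,\dots,T\}$. For stale phases this follows by summing Lemma 7(a) and using $\mu(R)\le1+4\omega(R)$.

Let $R$ be fresh, with first element $s$. Sum Lemma 7(c), using $\sigma_t\le1/2$, and then apply Young's inequality:
$$\begin{aligned}D(R)&\le4(1+e_s)^2+2\sum_{t\in R\setminus\{s\}}\sigma_t\big(4\|v_{t-1}\|+6\bar e_t+4\bar e_t^2\big)\\&\le\tfrac18\sum_{t\in R}\|v_t\|^2+C\Big(1+\sum_{t\in R}(\sigma_t^2+e_t^2)\Big).\end{aligned}$$
Lemma 7(b) gives $\frac14\sum_R\|v_t\|^2\le3+D(R)+\sum_Re_t^2$. Hence
$$\sum_{t\in R}\|v_t\|^2\le C\Big(1+\sum_{t\in R}(\sigma_t^2+e_t^2)\Big).$$
We have $\Gamma(\theta_t)\le2\|v_t\|^2+2e_t^2$. Also $e_t^2\le2\nu_t$ on $R$, because $\eta_t\ge1/2$ there. Lemma 8(c) completes the proof. ∎

## C Proof of Theorem 2

We prescribe the gradients and weights along the run and then apply Lemma 9. Two absolute constants are fixed in Step 3: first a large $N$, and then a small $c_0$.

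**Step 1: Select the windows in which losses occur.** Let $\Omega_k$ be the sum of $\omega_j$ over stale $j\le k$, with $\Omega_0=0$. Call $k$ *active* if it is fresh or if $\lfloor\Omega_k\rfloor>\lfloor\Omega_{k-1}\rfloor$. Set $a_k=\sigma_k$ for active $k$ and $a_k=0$ otherwise. Put $b_k=a_k^2$. We claim that every finite interval $I$ satisfies
$$\omega(I)\le1+4b(I),\qquad a(I)\le2+3\mu(I).\tag{5}$$

Since $\omega_k\le1$, the number $r$ of active stale windows in $I$ differs by less than $1$ from the sum of $\omega_k$ over stale $k\in I$. Each of these $r$ windows has $b_k>1/4$, and each fresh window has $b_k\ge\omega_k$. This proves the first inequality.

For the second, $r\le1+\sum_{k\in I}\mu_{k+1}\le2+\mu(I)$. By Lemma 8(a), $I$ contains at most $2\mu(I)$ fresh windows. Since $a_k\le1$, the claim follows.

**Step 2: Prescribe the gaps.** Let $y_k=b_k+p_k+2^{-k}$. The hypothesis gives $p_k\le2$, so $y_k\le4$. For $t\ge0$, define $u_t>0$ by
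$$u_t^2=c_0^2\sum_{k\ge1}y_k\exp\big(-\kappa\alpha\operatorname{dist}(t,W_k)\big).$$
Then $|\log u_t-\log u_{t-1}|\le\kappa\alpha/2$. Consequently, for $t\in W_k$,
$$u_t^2\ge c_0^2p_k,\qquad|u_t-u_{t-1}|\le\kappa\alpha u_{t-1},\qquad\alpha u_{t-1}\ge\frac{c_0a_k}{6n}.\tag{6}$$

Write $\mathcal E(I)=\alpha\sum_{k\in I}\sum_{t\in W_k}u_t^2$, and set $y_k=0$ for $k\le0$. For $t\in W_k$ we have $\alpha\operatorname{dist}(t,W_{k+h})\ge(|h|-1)/3$. Therefore
$$\mathcal E(I)\le c_0^2\sum_{h\in\mathbb Z}e^{-\kappa(|h|-1)/3}\,y(I+h).$$
Here $y(I+h)\le y(I)+4|h|$. By (5) and the hypothesis on $p$, we also have $y(I)\le3+5b(I)$. So there is a constant $C_1\ge1$, depending only on $\kappa$, such that
$$u_t^2\le C_1c_0^2,\qquad\mathcal E(I)\le C_1c_0^2(1+b(I)).\tag{7}$$
The second bound extends to infinite intervals by taking limits.

**Step 3: Fix the constants and partition time.** Put
$$N=2\cdot10^5\,C_1/\kappa^2,\qquad Q=\kappa c_0N/6,\qquad E=13C_1c_0^2N .$$
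Then $N\ge11$ and $Q^2/192\ge2E$. Choose $c_0>0$ so small that $Q\le\kappa$, $E\le\kappa$ and $C_1c_0^2\le\kappa^2$.

Scan the windows in order, closing a *group* $\mathcal G$ as soon as $a(\mathcal G)\ge N$. Each group satisfies
$$N\le a(\mathcal G)\le2N,\qquad b(\mathcal G)\le2N,\qquad\mu(\mathcal G)\ge3,$$
where the last inequality comes from (5).

Next scan the groups, closing a *block* $\mathcal B$ as soon as $b(\mathcal B)\ge10N$. Then $b(\mathcal B)\le12N$. If only finitely many blocks close, call the remaining windows the *tail*. The tail also has $b\le12N$. By (7), each block and the tail have $\mathcal E\le E$.

Let a block have groups $\mathcal G_1,\dots,\mathcal G_r$. The groups with indices $3,\dots,r-1$ have total $b$ at least $4N$. Among these indices, select a residue class modulo $4$ whose groups have total $b$ at least $N$.

Within each group $\mathcal G$, define a clock $z_t$. It is zero just before the group, and it increases by $a_k/(n\,a(\mathcal G))$ at each $t\in W_k$. It equals $1$ at the last iteration of the group. By (6),
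$$Q\cdot(\text{increase of the clock at time }t)\le\frac{\kappa c_0a_k}{6n}\le\kappa\alpha u_{t-1}.\tag{8}$$

**Step 4: Prescribe the gradients.** Each block has a *leader* $i\in\{1,2\}$, chosen in Step 6. Let $i'$ be the other objective. On the tail, take $i=1$. Set
$$g_t^i=\big(u_t,\ q_t(1-m_t)\big),\qquad g_t^{i'}=\big(u_t,\ -q_tm_t\big),\qquad\hat\lambda_t^i=m_t.\tag{9}$$
For each selected index $j$, define $q_t$ and $m_t$ on four consecutive groups:

| Group | $\mathcal G_{j-2}$ | $\mathcal G_{j-1}$ | $\mathcal G_j$ | $\mathcal G_{j+1}$ |
|---|---|---|---|---|
| $q_t$ | $0$ | $Qz_t$ | $Q$ | $Q(1-z_t)$ |
| $m_t$ | $1$ | $7/8$ | $(7-z_t)/8$ | $3/4$ |

These quadruples are disjoint and lie within the block. At all other times, put $q_t=0$ and $m_t=1$. By (6)–(8), the gradient sequence of either objective satisfies
$$\|g_t\|\le2\kappa,\qquad\|g_t-g_{t-1}\|\le2\kappa\alpha u_{t-1}.\tag{10}$$
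This holds across blocks too, because $q_t=0$ at the first and last iteration of each block.

The squared norm of $G_t\lambda$ is $u_t^2+q_t^2(\lambda^i-m_t)^2$. Thus $\hat\lambda_t$ is a minimizer, and the minimum is $u_t^2$. Define $\lambda_t,v_t,\theta_t$ by (2), starting from $\theta_1=0$. With the *lag* $\ell_t=\lambda_t^i-m_t$, we have $v_t=(u_t,q_t\ell_t)$ and
$$\langle g_t^i+g_t^{i'},v_t\rangle=2u_t^2-q_t^2(2m_t-1)\ell_t,\qquad\langle g_t^i-g_t^{i'},v_t\rangle=q_t^2\ell_t .\tag{11}$$
Once the leaders are fixed, the weights and lags do not depend on the values $q_t$.

**Step 5: Bound the loss in a block from below.** Fix a selected $j$. On $\mathcal G_{j-2}$ we have $m_t=1$, and the coefficients $\eta_t$ sum to at least $3$. At the end of this group, therefore, $\lambda^i\ge1-e^{-3}>7/8$, whatever its earlier value.

On the next three groups, $m_t$ is nonincreasing and at most $7/8$. Since
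$$\ell_t=(1-\eta_t)(\lambda_{t-1}^i-m_t)=(1-\eta_t)(\ell_{t-1}+m_{t-1}-m_t),$$
induction gives $\ell_t\ge0$ there. In particular, $\ell_t\ge0$ whenever $q_t\ne0$.

For $k\in\mathcal G_j$ and $s\in W_k$, we have $m_{s-1}-m_s\ge a_k/(16nN)$. Unrolling the recursion inside $W_k$ gives
$$\alpha\sum_{t\in W_k}\ell_t\ge\frac{\alpha a_k}{16nN}\sum_{\substack{s,t\in W_k\\ s\le t}}P(s,t)\ge\frac{\alpha n\,a_k\sigma_k}{32N}\ge\frac{b_k}{96N}.$$
Always $2m_t-1\ge1/2$, and $q_t=Q$ on the selected groups. Summing over the iterations of a block $\mathcal B$, we obtain
$$\alpha\sum_tq_t^2(2m_t-1)\ell_t\ge\frac{Q^2}{192}\ge2E\ge2\mathcal E(\mathcal B).$$
Multiply all $q_t$ in the block by the common factor in $(0,1]$ that makes
$$\alpha\sum_tq_t^2(2m_t-1)\ell_t=2\mathcal E(\mathcal B).\tag{12}$$
This preserves (10), the weights and the lags.

**Step 6: Keep both objectives bounded.** For $h=1,2$, let $F_t^h=\alpha\sum_{s<t}\langle g_s^h,v_s\rangle$. Construct the blocks in order. As leader of each block, choose an objective with the smaller value of $F^h$ at its start.

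By (11) and (12), $F^1+F^2$ returns to zero after each block. It has absolute value at most $2E$ within blocks and on the tail.

Within a block, $F^i-F^{i'}$ is nondecreasing. By (12) and $2m_t-1\ge1/2$, it rises by at most $4E$. By induction it starts in $[-4E,0]$, so $|F^1-F^2|\le4E$ throughout. The difference is constant on the tail. Hence
$$|F_t^h|\le3E\le3\kappa\qquad\text{for all }t\text{ and }h.$$

**Step 7: Remove ties and interpolate.** Keep the leaders and weights fixed. Whenever $q_t=0$, replace it by a nonzero number with
$$q_t\ell_t\ge0,\qquad|q_t|\le\kappa\min\{2^{-t},\alpha u_{t-1},\alpha u_t\},$$
and recompute the gradients and positions. Now $g_t^1\ne g_t^2$ for all $t$, and $\hat\lambda_t$ is the unique minimizer.

Each $F_t^h$ changes by at most $\sum_s\kappa^24^{-s}\le\kappa$. The first bound in (10) still holds, and the second holds with $4\kappa$ in place of $2\kappa$. The increments $\theta_{t+1}-\theta_t=\alpha(u_t,q_t\ell_t)$ have nonnegative coordinates and norm at least $\alpha u_t>0$.

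Lemma 9 therefore gives $J^1,J^2$ with $\nabla J^h(\theta_t)=g_t^h$. By induction, the prescribed sequence is the exact run on these objectives. By (6), $\Gamma(\theta_t)=u_t^2\ge c_0^2p_k$ for $t\in W_k$. ∎

## D Proofs of Corollaries 3 and 4

**Corollary 3.** (a) Theorem 1 with $I=\{1,\dots,K\}$ gives the upper bound, since $n\asymp1/\alpha$. For the lower bound, apply Theorem 2 with $p_k=\omega_k+\mathbf 1\{k=1\}$ and sum over the complete windows. Dropping an incomplete last window loses at most a factor of two, because $\omega_K\le1$. For $T<n$, use $p_1\ge1$ and $\Gamma\le1$.

(b) If $\sum_k\omega_k<\infty$, Theorem 1 shows that the window maxima of $\Gamma$ are summable. Otherwise, take
$$p_k=\Big\lfloor\sum_{j\le k}\omega_j\Big\rfloor-\Big\lfloor\sum_{j<k}\omega_j\Big\rfloor .$$
This sequence satisfies the hypothesis of Theorem 2 and equals $1$ infinitely often. ∎

**Corollary 4.** We have $\mu_k=\min\{1,n\eta\}$ and
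$$\sigma_k=\frac{2}{n(n+1)}\sum_{j=1}^n(n+1-j)(1-\eta)^j .$$
Let
$$\bar\sigma=\frac1n\sum_{j=1}^n(1-\eta)^j=(1-\eta)\frac{1-(1-\eta)^n}{n\eta}.$$
Chebyshev's sum inequality gives $\sigma_k\ge\bar\sigma$, and termwise comparison gives $\sigma_k\le2\bar\sigma$. Also,
$$\frac{n\eta}{1+n\eta}\le1-(1-\eta)^n\le\min\{1,n\eta\}.$$
Thus $\sigma_k\asymp(1-\eta)/(1+n\eta)$, and
$$\omega_k\asymp(1-\eta)^2\min\{\eta/\alpha,\ \alpha^2/\eta^2\}.$$
The first two claims follow from Corollary 3(a) and from Theorem 2 with $p_k=\omega_k$. For fixed $\eta$, the rate $\mathcal R_T$ has order $\min\{1,(\alpha T)^{-1}+\alpha^2\}$, uniformly in $\alpha\le1$. Its infimum has order $T^{-2/3}$, attained at $\alpha=T^{-1/3}$. ∎

## E Proof of Theorem 6

### E.1 The Decision Process

**Lemma 10.** *In $\mathcal M$, the expected returns $\mathbb E\sum_{t\ge1}2^{-t}r_t^i$ equal $J^i(\theta)$. Assumptions 1–3 of T. Zhou et al. (2024) hold, and the value functions lie in the span of $\phi$. Let $d\le2$ and $H_t=\max_i\|\nabla J^i(\theta_t)\|$. Under the critic conditions of Theorem 6, for $0<x\le1$,*
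$$\Pr(e_t>xH_t)\le C\exp(-cx^2B).\tag{13}$$

*Proof.* The mean of $\rho_s$ is $\Delta$, so each reward $r^i_t$ has mean $J^i(\theta)$. This gives the returns. The value function is
$$V^i(s)=(\rho_s+\Delta)J^i(\theta)/\Delta=\tfrac73J^i(\theta)\phi(s).$$

The chain is irreducible and aperiodic, the rewards lie in $[0,r_{\max}]$, and the policy is continuously differentiable. The feature is nonconstant and bounded by one. The TD matrix is the negative constant
$$\mathbb E\big[(\tfrac12\phi(s')-\phi(s))\phi(s)\big]=-\tfrac{19}{49}.$$
The objectives are smooth. Since both Bernoulli parameters lie in $[1/4,3/4]$, the score satisfies $\|\psi\|\le8\max_i\|\nabla J^i(\theta)\|/\Delta$ and is uniformly bounded. These are the required assumptions.

Write $\chi=\phi(s)-\phi(s')/2\in[3/14,9/14]$. A one-sample critic update is
$$w\mapsto w+\beta\phi(s)(r-\chi w).$$
This is a convex combination of $w$ and $r/\chi\in[0,5r_{\max}]$. A mini-batch update is an average of such updates, so $|w^i|\le5r_{\max}$ always. Consequently $|\delta^i|\le5r_{\max}$ and $\|\delta^i\psi\|\le54H_t$.

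Condition on the history up to the start of the actor batch. Actions are independent of all states in the batch, so $\mathbb E[\chi\psi]=0$. Each term $\delta^i\psi$ after the first therefore has mean $\mathbb E[r^i\psi]=\nabla J^i(\theta_t)$. Among these terms, those with even indices are independent, and so are those with odd indices.

The first term contributes at most $55H_t/B$ to the error, which is at most $xH_t/2$ when $B\ge110/x$. Hoeffding's inequality, applied to each parity class, coordinate and objective, then gives (13). For $B<110/x$, the bound holds after increasing $C$. ∎

### E.2 Proof of Part (a)

For two objectives, $\hat\lambda_t$ is a continuous function of $G_t$ wherever $g_t^1\ne g_t^2$. This condition holds along the exact run of Theorem 2. By (13), $e_t\to0$ in probability as $B\to\infty$. Induction on $t$ shows that $(\theta_t,\lambda_{t-1})$ converges in probability to its value in the exact run. Since $\Gamma$ is bounded and continuous, its expectation converges too. ∎

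### E.3 Proof of Part (b)

Here $\alpha=1/3$. We construct $1$-smooth functions $f^1,f^2:\mathbb R\to\mathbb R$, bounded by an absolute constant. For a small absolute $\varsigma>0$, the objectives
$$J^i(x)=\tfrac12+\varsigma^2f^i(x/\varsigma)$$
are then $1$-smooth with values in $[1/4,3/4]$. This rescaling preserves (2) and the ratios $e_t/H_t$, and it multiplies gaps by $\varsigma^2$. It therefore suffices to analyze $f^1,f^2$.

**1) The instance.** Let $\tau_0=0$. Let $n_k$ be the least positive integer with
$$\sum_{t=\tau_{k-1}+1}^{\tau_{k-1}+n_k}\eta_t\ge3,$$
where for $k=1$ we also require $\eta_{n_1}\le1/2250$. Put $\tau_k=\tau_{k-1}+300n_k$. For $k\ge2$, minimality and monotonicity give
$$\sum_{\tau_{k-1}<t\le\tau_k}\eta_t\le300\cdot4=1200 .\tag{14}$$

Tile $[0,\infty)$ by cells $k=1,2,\dots$. The leader is $i=1$ in odd cells and $i=2$ in even cells, and $i'$ is the other objective. We specify the pair of derivatives of $(f^i,f^{i'})$. With $\varepsilon=2^{-n_k}$, cell $k$ has two consecutive parts.

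- In the *valley*, the pair is $(h,2h)$. First $h=1$ on a segment of length $2-2\varepsilon^2$. Then $h(x)=\max\{\varepsilon,|x-x_0|/2\}$ on a segment $[x_0-2,x_0+2]$. The integral of $h$ over the valley is $4$.
- In the *connector*, the pair moves linearly from $(1,2)$ to $(1,-2)$ over length $4$. It stays there for length $20$, and then moves linearly to $(2,1)$ over length $4$.

On the negative axis, let the derivatives fall linearly to zero at $x=-2$ and remain zero beyond. Set $f^1(0)=f^2(0)=0$.

The derivatives are continuous and $1$-Lipschitz. Across a cell, $f^i$ changes by $4+4+20+6=34$ and $f^{i'}$ changes by $8+0-40-2=-34$. Consecutive cells therefore cancel. Cells have length at most $34$ and derivatives of size at most $2$, so both functions are bounded by an absolute constant.

**2) Crossing a valley.** Start at $\theta_1=0$. By (13) and a union bound, the event that $e_t\le H_t/100$ for all $t\le T$ has probability at least $1/2$ when $B\ge C\log(2T)$. We work on this event and, for the analysis, continue the run with exact gradients after time $T$.

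Every step has length less than $3/4$. In a valley, both estimates are positive and the leader's is smaller. Thus $\hat\lambda_t^i=1$, and the step lies in $[h/4,3h/4]$. The first iterate in the valley has $h=1$ and gap $1$. Since $h$ is $1/2$-Lipschitz, it stays between $5/8$ and $11/8$ times its starting value along any step within the valley.

The step that passes $x_0$ starts within distance $3h/4$ of $x_0$, which forces $h=\varepsilon$ there. Since $h$ starts at $1$ and at most halves in each step, the valley contains at least $n_k$ iterates.

On the other hand, each step within the valley increases $\int dx/h$ by at least $2/11$. This integral over the whole valley is at most $6+4\log(1/\varepsilon)\le9n_k$. So the valley contains at most $50n_k+1$ iterates.

**3) Crossing a cell.** We show by induction that cell $k$ is entered by time $\tau_{k-1}+1$. This holds for $k=1$. If it holds for $k$, monotonicity shows that the coefficients of the first $n_k$ iterations in its valley sum to at least $3$. The run therefore leaves the valley with $\lambda^i\ge1-e^{-3}>0.9$.

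All connector iterations occur after time $n_1$, when $\eta_t\le1/2250$. Hence $\lambda^i\ge0.8$ for the next $225$ iterations. While these iterates are in the connector,
$$\alpha v_t\ge\tfrac13(0.8-0.4-0.02)>\tfrac18 .$$
The connector has length $28$, so it is crossed within these iterations. The whole cell takes at most $50n_k+226\le300n_k$ iterations, which completes the induction.

**4) Final bound.** If $\tau_{k-1}<T\le\tau_k$, at least $k$ cells have been entered by time $T$. Each contributes an iterate with gap $1$. By (14),
$$\sum_{t\le T}\Gamma(\theta_t)\ge k\ge1+\frac1{1200}\sum_{\tau_1<t\le T}\eta_t .$$
This holds with probability at least $1/2$. Taking expectations and undoing the rescaling proves (b) with $\tau=\tau_1$. ∎
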